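# Computing Stationary Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Let $\mathcal X=\{x\in R^n: x\ge 0,\ Ax\le a\}$ be nonempty, where $A$ is $m\times n$, and let $\beta(x)=Cx+c$. Call $x\in\mathcal X$ *stationary* for $\beta$ if $(z-x)\cdot\beta(x)\ge0$ for all $z\in\mathcal X$. Eaves [4] showed that Lemke's algorithm, suitably started at an extreme point, follows a path that either reaches a stationary point or goes to infinity. We give a short proof of his theorem. The identity which shows that the points of the path are stationary also shows, on substituting the starting point, that a terminal ray must move in $\mathcal X$.

Fix any extreme point $x^0$. Divide the $n+m$ inequalities $x\ge0$, $-Ax\ge-a$, in any way, into two groups
$$Lx\ge \ell,\qquad Kx\ge b,$$
with $L$ square and nonsingular and $Lx^0=\ell$. Choose any $\tilde p>0$, and put $p=L^T\tilde p$ and $\beta_\theta(x)=\beta(x)+\theta p$. For large $\theta$ the vector $\beta_\theta(x^0)$ is a nonnegative combination of the rows of $L$, so $x^0$ is stationary for $\beta_\theta$. Write $\theta^0$ for the least $\theta\ge0$ at which it is stationary.

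The algorithm operates on the linear complementarity problem

$$
\begin{gathered}
L^Tu+K^Tv=Cx+c+\theta p,\qquad r=Lx-\ell,\qquad s=Kx-b,\\
r,\ s,\ u,\ v,\ \theta\ge0,\qquad u\cdot r=v\cdot s=0 .
\end{gathered}
\tag{1}
$$

This is system (2) of [4], with the slacks and multipliers listed in a different order. As in [4], the algorithm starts from the basis $(u,s)$ and resolves degeneracy by lexicographic perturbation. A *piecewise linear path* is a function on $[0,\infty)$ that is affine on each of finitely many closed intervals covering $[0,\infty)$.

**Theorem** (Eaves): *For every such choice of $x^0$, $L$ and $\tilde p$, Lemke's algorithm computes, in finitely many pivots, a piecewise linear path $(X,\Theta)$ with these properties:*

(a) *$X(t)$ is stationary for $\beta_{\Theta(t)}$ for every $t\ge0$;*

(b) *$\Theta$ takes the value $0$, or else $\|X(t)\|\to\infty$ as $t\to\infty$;*

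(c) *$(X(0),\Theta(0))=(x^0,\theta^0)$.*

No assumption is made on $C$, on degeneracy, or on the boundedness of $\mathcal X$. The path may be preceded by pivots that leave $x$ at $x^0$. Section 4 shows that this is unavoidable in (c), a point not discussed in [4].

The proof in [4] first treats $x^0=0$, $L=I$, by a case analysis of the direction of the terminal ray. It then transforms the general problem into that one, using a lemma to transfer stationary points and another, proved by block pivoting, to transfer the complementarity system. We need neither the special case, nor the case analysis, nor the two lemmas. With [4] we share the algorithm, its standard termination properties [3, 6], and the final removal of the perturbation. Our equation (4) is an inhomogeneous counterpart, in the original coordinates, of a relation derived for the ray direction in [4, §2]. We use it in the manner of the classical bound on multipliers obtained from a Slater point, usually attributed to Uzawa [9].

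Eaves credits much of the theorem, for symmetric $C$ and under nondegeneracy, to Mylander [7]. Other pivoting methods for the problem are due to Pang [8] and to Dai and Talman [2]. Cao and Ferris [1] follow a path from an extreme point by means of normal maps and piecewise linear manifolds. Kim, Huber and Ferris [5] carry out that method in the original variables, and justify it by reduction to [1]. The argument below uses only elementary linear algebra and linear inequalities.

## 2. An Identity

Since $L$ is nonsingular and $\tilde p>0$,

$$p\cdot(x-x^0)=\tilde p\cdot(Lx-\ell)>0\qquad\text{whenever } Lx\ge\ell \text{ and } x\ne x^0. \tag{2}$$

Take a solution of (1) and any $z\in R^n$. Multiplying the first equation of (1) by $z-x$ and using $u\cdot r=v\cdot s=0$ gives

$$(z-x)\cdot\beta_\theta(x)=u\cdot(Lz-\ell)+v\cdot(Kz-b). \tag{3}$$

The right side is nonnegative for $z\in\mathcal X$, so $x$ is stationary for $\beta_\theta$.

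The solutions with $r=0$ and $v=0$ form the *primary ray*; on it $x=x^0$. Put $s^0=Kx^0-b$. The following lemma holds for arbitrary $c$ and $b$ satisfying its hypothesis.

**Lemma 1:** *Suppose $s^0>0$. The solutions of (1) with $x=x^0$ lie on the primary ray. For any other fixed $x$, the solutions form a bounded set.*

**Proof:** Setting $z=x^0$ in (3) gives

$$\theta\,p\cdot(x-x^0)+v\cdot s^0=(x^0-x)\cdot\beta(x). \tag{4}$$

If $x=x^0$, then $r=0$, and (4) gives $v=0$. If $x\ne x^0$, then by (2) all the coefficients of the nonnegative variables $\theta$ and $v$ in (4) are positive, so these variables are bounded. The remaining variables are affine functions of $(x,v,\theta)$. ⊠

## 3. The Path

Regard $x$ as an abbreviation for $x^0+L^{-1}r$. Then (1) has $n+m$ linear equations in the variables $y=(r,s,u,v,\theta)$, and $(u,s)$ is a basis. The lexicographic perturbation adds $\epsilon,\epsilon^2,\dots,\epsilon^{n+m}$ to these basic variables. That is, it replaces $c$ and $b$ by
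$$c+L^T(\epsilon,\dots,\epsilon^n)\qquad\text{and}\qquad b-(\epsilon^{n+1},\dots,\epsilon^{n+m}).$$
Call the result $(1,\epsilon)$. For $\epsilon>0$ it satisfies the hypothesis of Lemma 1.

The next lemma is the standard description of Lemke's algorithm [3, 6], which is also taken as known in [4]. For completeness it is proved in the Appendix.

**Lemma 2:** *For all sufficiently small $\epsilon>0$ the algorithm visits the same finite sequence of bases of $(1,\epsilon)$. Their basic solutions $y^0_\epsilon,\dots,y^k_\epsilon$ are polynomials in $\epsilon$. The first is the end point of the primary ray, and consecutive ones are joined by segments of solutions. Either $\theta=0$ at $y^k_\epsilon$, or the algorithm ends on a ray of solutions $y^k_\epsilon+t\bar y$, $t\ge0$, which is not contained in the primary ray and whose direction $\bar y\neq0$ is independent of $\epsilon$.*

**Proof of the Theorem:** A terminal ray is unbounded and is not contained in the primary ray. Hence, by Lemma 1 applied to $(1,\epsilon)$, $x$ is not constant on it.

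Let $\epsilon\to0$. The conditions in $(1,\epsilon)$ are closed, so the segments and the terminal ray, if there is one, become segments and a ray of solutions of (1). The direction of the ray is unchanged. Traverse the segments in order, one per unit of time. From time $k$ on, follow the ray, or stand still if there is none. Let $(X,\Theta)$ be the values of $(x,\theta)$ along the way. Then (a) follows from (3), and (b) holds because either $\Theta=0$ on $[k,\infty)$ or $X$ is affine and nonconstant there.

For (c) we have $X(0)=x^0$, and it suffices to find a time $\tau$ with $X=x^0$ on $[0,\tau]$ and $\Theta(\tau)=\theta^0$. Restarting the clock at $\tau$ then preserves (a) and (b).

If $X$ is constant, then $\Theta(k)=0$, so $\theta^0=0$ and we take $\tau=k$. Otherwise let $\tau\ge 0$ be the first integer with $d=X(\tau+1)-x^0\ne0$. For $0<h\le1$, stationarity of $X(\tau+h)=x^0+hd$, tested at $z=x^0$, gives $d\cdot\beta_{\Theta(\tau+h)}(x^0+hd)\le0$. Letting $h\to0$, and using the stationarity of $x^0$ for $\beta_{\theta^0}$, we get
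$$d\cdot\beta_{\Theta(\tau)}(x^0)\ \le\ 0\ \le\ d\cdot\beta_{\theta^0}(x^0).$$
Since $p\cdot d>0$ by (2), it follows that $\Theta(\tau)\le\theta^0$. Equality holds by (a) and the minimality of $\theta^0$. ⊠

## 4. An Example

Let $\mathcal X=\{x\in R^2: x\ge0,\ x_1\le x_2\}$, $\beta(x)=(-2,0)$, $x^0=0$, $L=I$ and $\tilde p=(1,1)$. The cone $\mathcal X$ is generated by $(0,1)$ and $(1,1)$. So $x^0$ is stationary for $\beta_\theta$ exactly when $\theta\ge0$ and $2\theta-2\ge0$, and $\theta^0=1$.

Here $r=x$, and the equations of $(1,\epsilon)$ are
$$u_1=-2+\epsilon+\theta+v,\qquad u_2=\epsilon^2+\theta-v,\qquad s=\epsilon^3-r_1+r_2 .$$
The algorithm proceeds as follows, with values shown at $\epsilon=0$.

| $t$ | enters | leaves | $X(t)$ | $\Theta(t)$ |
|---|---|---|---|---|
| 0 | $\theta$ | $u_1$ | $(0,0)$ | 2 |
| 1 | $r_1$ | $s$ | $(0,0)$ | 2 |
| 2 | $v$ | $u_2$ | $(0,0)$ | 1 |
| $2+h$ | $r_2$ | none | $(h,h)$ | 1 |

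The initial solution has $\theta=2>\theta^0$. The path of the Theorem begins at $\tau=2$ and goes to infinity.

## 5. Appendix

This section proves Lemma 2 by the usual argument; nothing in it is new. Put $N=n+m$. Solved for $(u,s)$, the equations of $(1,\epsilon)$ have the form
$$Hy=q+(\epsilon,\dots,\epsilon^N),$$
with $H$ and $q$ independent of $\epsilon$. Let $P$ be the polyhedron of their nonnegative solutions.

For any basis, each basic variable is a nonzero polynomial in $\epsilon$, because the inverse of the basis matrix has no zero row. Take $\epsilon>0$ smaller than every positive root of these finitely many polynomials. Then the set of feasible bases does not depend on $\epsilon$, and every feasible basis has all its basic variables positive. Thus each vertex of $P$ has a unique basis. The edges at a vertex are obtained by raising one nonbasic variable, and their directions do not depend on $\epsilon$.

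On the primary ray, $s$ is constant and positive and $u$ increases with $\theta$ at the rate $\tilde p$. So this ray is an unbounded edge of $P$. Let $y^0$ be its vertex. If $\theta=0$ there, the algorithm stops.

Consider a vertex that solves $(1,\epsilon)$ and has $\theta>0$. Its other $N-1$ basic variables are positive, so they belong to distinct complementary pairs, and exactly one pair is entirely nonbasic. Raising either member of that pair preserves complementarity, and raising any other nonbasic variable destroys it. Hence exactly two edges of solutions meet at the vertex. The algorithm enters $y^0$ along the primary ray, and it leaves each vertex with $\theta>0$ by the edge on which it did not arrive. Its choices depend only on which bases are feasible, and so not on $\epsilon$.

Suppose $y^j=y^i$ with $i<j$ and $j$ least. The walk reaches $y^j$ along one of the two edges at $y^i$. Since the primary ray has only one vertex, either $i\ge1$ and $y^{j-1}=y^{i-1}$, or $y^{j-1}=y^{i+1}$. The first contradicts the choice of $j$. The second forces $j=i+2$, which means that the walk left $y^{i+1}$ by the edge on which it arrived. So no vertex repeats.

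The walk therefore ends, either at a vertex with $\theta=0$ or on an unbounded edge. That edge is not the primary ray, because $y^0$ is left by its other edge and is never revisited. Finally, distinct edges share at most one point. ⊠
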